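# The Gain from Active Exploration in the Identification of Analytic Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much active exploration can accelerate the identification of linearly parameterized nonlinear systems with real-analytic features. It is known that i.i.d. inputs suffice for these systems, but the excitation they provide can be arbitrarily weak. We show that no input does much better unless the system amplifies perturbations. Along every trajectory and in every direction, the squared features are bounded by their second moment after $n$ random steps, times a power of the trajectory's sensitivity. Here $n$ is the state dimension, and the constants are uniform over bounded sets of parameters, input amplitudes and noise levels. Consequently, for systems with an exponentially stable rest point, the speed-up from active exploration is at most a constant factor under contraction, at most polynomial if perturbations stay bounded, and at most exponential in general. For contracting systems under standard noise conditions, least-squares estimation (LSE) and set-membership estimation (SME) with i.i.d. inputs are instance-optimal, up to constants, among all active algorithms. Examples show that the polynomial and exponential speed-ups occur, and that the result fails for infinitely differentiable features.

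## 1 Introduction

A system can be identified from random inputs or from inputs designed to be informative. The first approach, non-active exploration, is simple and well understood for linear systems [18]. The second, active exploration, requires planning but may save many samples [20]. This paper compares them for linearly parameterized nonlinear systems

$$x_{t+1}=\theta_*\phi(x_t,u_t)+w_t,$$

where the feature map $\phi$ is known and the matrix $\theta_*$ is not.

For piecewise-affine features, Mania, Jordan and Recht [12] showed that non-active exploration can fail. For real-analytic features, Musavi, Guo, Dullerud and Li [13, 14] showed that it succeeds. They proved a block-martingale small-ball (BMSB) condition with some constant $s_\phi>0$ and deduced convergence rates for LSE and SME.

However, $s_\phi$ depends on the system. It can approach zero when the noise is small, a coupling is weak, or the features are nearly dependent on the visited region. These are the cases in which input design looks most attractive, and the existing bounds allow it an arbitrarily large advantage there. This leads to our question: *when random inputs learn an analytic system slowly, can other inputs learn it quickly?*

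**Contributions.** We bound the advantage of active exploration by the sensitivity $\Lambda_T$, which measures how much $T$ steps of the dynamics can amplify small perturbations. Whatever an adaptive policy can distinguish in $T$ steps, i.i.d. inputs can distinguish in

$$C(\kappa\Lambda_T)^N\,T$$

steps. Here $\kappa$ is the sensitivity of the unforced system. The constants $C,N$ depend only on the features, the shape of the noise and an a priori radius. For bounded $\kappa$, there are three regimes.

| Perturbations along trajectories | $\Lambda_T$ | Non-active steps that match $T$ active steps |
|---|---|---|
| decay exponentially | $O(1)$ | $O(T)$ |
| stay bounded | $O(T)$ | $O(T^{N+1})$ |
| are unrestricted | $e^{O(T)}$ | $e^{O(T)}$ |

The last bound is attained by a scalar system satisfying the assumptions of [13]. For polynomial features, the exponent $N$ can be exponential in the dimension.

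We also identify the matrix that governs each instance. It is the second moment $Q$ of the features after $n$ random steps, a nonlinear counterpart of the controllability Gramian. We prove a BMSB condition and error bounds for LSE and SME in terms of $Q$.

Technically, we regard the responses to all input sequences as analytic functions of the system parameters. Resolution of singularities extracts one monomial factor common to all of them. This factor carries all the degeneracy, and it cancels when two experiments are compared. We bound the remaining factor from above by a Cauchy estimate and from below by a rank argument.

**Related work.** The closest results are [13] and its extended version [14]. They establish sufficiency of i.i.d. inputs under full-rank disturbances, and [14] adds smooth counterexamples and a numerical comparison with active exploration. For linear systems, the benefit of input design is quantified in [20, 3], and [15] bounds what a causal experiment can certify through the controllability matrix and the stability margin. Active algorithms for nonlinear systems are analyzed in [12, 10]. We know of no earlier bound on their advantage that is uniform over a family of analytic systems.

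Several of our tools have precedents. That generic inputs distinguish whatever can be distinguished is the qualitative theory of universal inputs [19]. The use of Noetherianity to obtain uniform inequalities for analytic families comes from work on Bautin ideals [4, 16]. The monomial factorization follows Watanabe's singular learning theory [21]. The rank argument adapts a classical one from discrete-time reachability [17, 8]. Our estimation proofs follow the small-ball method of [18] and the SME analysis of [11].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $Q^+$ for the pseudoinverse. Let $\mathbb B^d=[-1,1]^d$, $z_t=(x_t,u_t)$ and $z_{0:t}=(z_0,\dots,z_t)$. For a multi-index $\alpha$, let $y^\alpha=\prod_i y_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$.

## 2 Problem Formulation and Preliminaries

We consider

$$x_{t+1}=\theta_*\phi(x_t,u_t)+w_t,\qquad x_0=0,\qquad \theta_*\phi(0,0)=0,\tag{1}$$

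with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$ and $\theta_*\in\mathbb R^{n\times n_\phi}$. Inputs lie in $\mathcal U=S_u\mathbb B^{n_u}$ and disturbances lie in $\mathcal W=S_w\mathbb B^n$. The square matrices $S_u,S_w$ set their amplitudes and may be arbitrarily small or singular. We call $(\theta_*,S_u,S_w)$ an *instance*.

A trajectory of (1) is *admissible* if $u_t\in\mathcal U$ and $w_t\in\mathcal W$ for all $t$. Its states are *reachable*. A *policy* $\pi$ is any causal, possibly randomized rule for choosing $u_t\in\mathcal U$, and it may be designed with knowledge of the instance. Its Gram matrix is

$$\Gamma_T^\pi=\mathbb E^\pi\sum_{t=0}^{T-1}\phi(z_t)\phi(z_t)^\top .$$

### 2.1 Assumptions

**Assumption 1 (Analytic features).** The map $\phi$ is real-analytic on $\mathbb R^{n+n_u}$ and is not identically zero.

Following [13], a distribution is *semi-continuous* if it is not concentrated on a Lebesgue-null set. Equivalently, its absolutely continuous part is nonzero. Finite products of such distributions are again semi-continuous.

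**Assumption 2 (Noise shape).** The disturbance is $w_t=S_w\epsilon_t$, and the non-active policy, denoted iid, is $u_t=S_u\zeta_t$. The sequences $\zeta_t\in\mathbb B^{n_u}$ and $\epsilon_t\in\mathbb B^n$ are i.i.d., mutually independent and semi-continuous, with $\mathbb E\epsilon_t=0$.

Let $\nu$ be the law of $\xi_t=(\zeta_t,\epsilon_t)$. Its support need not fill the cube, so active policies may use larger inputs than the non-active policy.

**Assumption 3 (Boundedness).** We have $\|\theta_*\|,\|S_u\|,\|S_w\|\le R$, and every reachable state has norm at most $R$.

A bound on reachable states follows from the local input-to-state stability assumed in [13]. The next definition measures stability with respect to perturbations of a trajectory.

**Definition 1 (Sensitivity).** Along a trajectory, let $A_s=\theta_*\partial_x\phi(z_s)$ and $\Phi(s,j)=A_{s-1}\cdots A_j$, with $\Phi(s,s)=I$. Set

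$$\Lambda(z_{0:t})=\max_{s\le t}\sum_{j=0}^s\|\Phi(s,j)\|\ \ge 1 .$$

For $1\le T\le\infty$, let $\Lambda_T$ be its supremum over admissible trajectories with $t<T$. The instance is *contracting* if $\Lambda_\infty<\infty$.

Assumption 3 gives $\Lambda_T\le e^{O(T)}$. If $\|\Phi(s,j)\|\le M\rho^{s-j}$ along admissible trajectories, then $\Lambda_T\le MT$ for $\rho=1$ and $\Lambda_\infty\le M/(1-\rho)$ for $\rho<1$.

**Assumption 4 (Return to rest).** From every reachable state, the trajectory with $u\equiv0$ and $w\equiv0$ converges to $0$, and its sensitivity is at most $\kappa$ at every length.

**Remark 1.** Contracting instances satisfy Assumption 4 with $\kappa=\Lambda_\infty$. The assumption also holds if unforced trajectories from $\|x_0\|\le R$ obey $\|x_t\|\le M\rho^t\|x_0\|$ with $0<\rho<1$. In that case $\kappa$ depends only on $\phi,R,M,\rho$. Both claims are proved in Appendix B.

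**Convention.** The positive constants $C,c,N,k,p_\phi$ depend only on $(\phi,\nu,R)$. They do not depend on the instance, the policy or the horizon. The values of $C$ and $c$ may change from line to line.

## 3 Main Results

We first compare the excitation produced by active and non-active inputs. We then compare sample complexities, and finally treat LSE and SME.

### 3.1 Upper and Lower Bounds on Excitation

**Definition 2 (Feature Gramian).** Let $Q=\mathbb E^{\rm iid}[\phi(z_n)\phi(z_n)^\top]$, where $n$ is the state dimension.

For a linear system, the state block of $Q$ is the $n$-step controllability Gramian of the inputs and disturbances. Our first theorem can be read as a nonlinear, quantitative Cayley–Hamilton theorem.

**Theorem 1 (Upper bound for all inputs).** Under Assumptions 1–3, every admissible trajectory satisfies, for all $t\ge0$,

$$\phi(z_t)\phi(z_t)^\top\preceq C\,\Lambda(z_{0:t})^N\,Q .$$

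*Proof Sketch.* Fix a direction $v$ and view $v^\top\phi(z_t)$ as a function of $p=(\theta_*,S_u,S_w,v)$. After a change of variables $p=\psi(y)$, it equals $y^\alpha H_t$. The monomial is the same for all times and inputs, and the quotients $H_t$ have no common zero in $y$.

A trajectory of sensitivity $\Lambda$ remains bounded under complex perturbations of $p$ of size $c\Lambda^{-2}$. This gives $|H_t|\le C\Lambda^{2|\alpha|}$. The quotients inherit the rank constraints of an $n$-dimensional system, even where $y^\alpha=0$. These constraints force $H_n$ to be nonzero for some input, so $v^\top Qv\ge c\,y^{2\alpha}$. See Appendix A. ∎

For polynomial features the exponent can be bounded explicitly. The proof is in Appendix D.

**Proposition 1.** If the features are polynomials of degree at most $d$, where $d\ge2$, then Theorem 1 holds with $N=4(2d^{n+1})^{2m+1}$ and $m=nn_\phi+n_u^2+n^2+n_\phi$.

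The next theorem shows that random inputs keep producing excitation comparable to $Q$. Let $\mathcal G_t=\sigma(\xi_0,\dots,\xi_{t-1})$.

**Theorem 2 (Lower bound for i.i.d. inputs).** Under Assumptions 1–4 and the non-active policy, for every $t\ge 0$ and $v\in\mathbb R^{n_\phi}$, almost surely,

$$\mathbb P\Big(\max_{0\le j<k}\big(v^\top\phi(z_{t+j})\big)^2\ge c\,\kappa^{-N}v^\top Qv\ \Big|\ \mathcal G_t\Big)\ge p_\phi .$$

This implies the $(k,c\kappa^{-N}Q,p_\phi/k)$-BMSB condition of [18] on the range of $Q$. The proof is in Appendix B. From now on, $N$ is the larger of the exponents in Theorems 1 and 2.

**Corollary 1 (Comparison of Gram matrices).** Under Assumptions 1–4, for every policy $\pi$, every $T\ge1$ and every $T'\ge k$,

$$\Gamma_T^\pi\preceq C\Lambda_T^N\,T\,Q,\qquad \Gamma_{T'}^{\rm iid}\succeq c\kappa^{-N}T'Q .$$

In particular, $\Gamma^\pi_T\preceq\Gamma^{\rm iid}_{T'}$ whenever $T'\ge C(\kappa\Lambda_T)^NT$.

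For one instance with $Q\succ0$, boundedness already gives a comparison with a factor of order $1/\lambda_{\min}(Q)$. Corollary 1 removes this dependence on $Q$.

### 3.2 Sample Complexity of Active and Non-active Exploration

For the rest of this section, let $S_w$ be invertible. No bound on its inverse is needed. Define

$$\operatorname{err}(\theta)=\big\|S_w^{-1}(\theta-\theta_*)Q^{1/2}\big\| .$$

Statistical lower bounds require a condition on how easily a shift of the noise is detected.

**Assumption 5 (Noise regularity).** The variable $\epsilon_t$ has a density $f_\epsilon$. For some $\gamma\in(0,2]$, the function $h(a)=1-\int\sqrt{f_\epsilon(e)f_\epsilon(e-a)}\,de$ satisfies

$$c\min(1,\|a\|)^\gamma\le h(a)\le C\|a\|^\gamma .$$

This holds with $\gamma=2$ if $\sqrt{f_\epsilon}$ is Lipschitz on $\mathbb R^n$. It holds with $\gamma=1$ for uniform and truncated Gaussian noise.

For an alternative parameter $\theta$, let $T^{\rm act}(\theta)$ be the least $T$ for which some policy makes the laws of $(z_{0:T-1},x_T)$ under $\theta_*$ and $\theta$ differ by at least $1/2$ in total variation. The policy may be designed for this pair. Define $T^{\rm iid}(\theta)$ in the same way for the non-active policy.

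**Theorem 3 (Maximal speed-up).** Under Assumptions 1–5, if $T=T^{\rm act}(\theta)<\infty$, then

$$T\Lambda_T^N\ge c\operatorname{err}(\theta)^{-\gamma},\qquad T^{\rm iid}(\theta)\le C\big(1+\kappa^N\operatorname{err}(\theta)^{-\gamma}\big).$$

Consequently,

$$T^{\rm iid}(\theta)\le C(\kappa\Lambda_T)^N\,T .$$

The proof is in Appendix C.1. This theorem gives the three regimes in the introduction.

### 3.3 Instance-wise Bounds for LSE and SME

Run the non-active policy for $T'$ steps. The two estimators are

$$\hat\theta_{T'}\in\arg\min_\theta\sum_{t<T'}\|x_{t+1}-\theta\phi(z_t)\|^2,\qquad \Theta_{T'}=\bigcap_{t<T'}\{\theta:x_{t+1}-\theta\phi(z_t)\in\mathcal W\}.$$

For $\delta\in(0,1)$, set $\ell=\log\big(2\kappa\min\{\Lambda_{T'},1+\|Q^+\|\}/\delta\big)$.

**Theorem 4 (LSE).** Under Assumptions 1–4, if $T'\ge C\ell$, then with probability at least $1-\delta$,

$$\operatorname{err}(\hat\theta_{T'})\le C\sqrt{\kappa^N\ell/T'} .$$

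**Theorem 5 (SME).** Suppose Assumptions 1–4 hold. Suppose also that $\mathbb P(\pm\epsilon_t^i\ge1-\tau)\ge c\tau$ for both signs, all $i$ and all $\tau\in[0,1]$. If $T'\ge C\ell$, then with probability at least $1-\delta$,

$$\sup_{\theta\in\Theta_{T'}}\operatorname{err}(\theta)\le C\kappa^{N/2}\ell/T' .$$

The proofs are in Appendices C.2 and C.3. Combining these bounds with the first inequality of Theorem 3 gives the following.

**Corollary 2 (Instance-optimality).** Suppose Assumptions 1–5 hold and $T'\ge C(\kappa\Lambda_T)^NT\ell$. Each statement below holds with probability at least $1-\delta$.

1. If $\gamma=2$, then $T^{\rm act}(\hat\theta_{T'})>T$.
2. If $\gamma=1$ and the noise satisfies the condition of Theorem 5, then $T^{\rm act}(\theta)>T$ for all $\theta\in\Theta_{T'}$.

Thus no active experiment of length $T$ can reliably tell the non-active estimate from the truth. If $T^{\rm act}(\theta)>T$, then in any seminorm, every active $T$-step estimator errs by at least half the distance between $\theta$ and $\theta_*$, with probability at least $1/4$ under one of the two parameters [9]. The non-active error is therefore at most twice the two-point lower bound for active algorithms, in all seminorms at once. For contracting instances, it suffices to take

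$$T'\ge C\Lambda_\infty^{2N}\log(2\Lambda_\infty/\delta)\,T .$$

**Remark 2 (Closed-loop systems).** For an analytic controller $\pi_0$, apply the results to the features $\phi(x,\pi_0(x)+u)$. They then compare i.i.d. and adaptive perturbations of $\pi_0$.

## 4 Examples

The first example evaluates $Q$. The others show that the main restrictions in our results are needed, and they use uniform $\zeta_t$ and $\epsilon_t$.

**Example 1 (Pendulum).** Consider an Euler-discretized damped pendulum with stable linearization, angle $\varphi$ and angular velocity $\omega$. Use the features $(\varphi,\omega,u,\sin\varphi-\varphi)$, and take $S_u=a$ and $S_w=\sigma I$ with $0<\sigma\le a$. For small $a$, the dynamics contract in a Lyapunov norm, so $\Lambda_\infty=O(1)$.

As $a\to0$, the vector $z_2/a$ approaches the response of the linearization, uniformly in $\sigma/a\in[0,1]$. By controllability, this response is semi-continuous for every such ratio. Compactness then gives $Q\asymp\operatorname{diag}(a^2,a^2,a^2,a^6)$.

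Hence LSE estimates the coefficients of the last feature with error $O(\sigma a^{-3}T^{-1/2})$. If $\gamma=2$, no policy of amplitude $a$ improves this order. By comparison, the one-step constant $s_\phi$ is $O(\sigma)$, because the next angle is known up to $\sigma$. The bound $\sigma/(s_\phi\sqrt T)$ of [13] therefore does not tend to zero with $\sigma$.

**Example 2 (Exponential speed-up).** Let $\phi=(x,u\sin x)$, $\theta_*=(0,3/2)$, $S_u=1$ and $S_w=\sigma\in(0,1/10]$. This system is input-to-state stable, with $R=2$ and $\kappa=1$. Consider the alternative $\theta=(5\sigma,3/2)$.

Under i.i.d. inputs, $\mathbb Ex_{t+1}^2\le\frac34\mathbb Ex_t^2+\frac13\sigma^2$, so $\mathbb Ex_t^2\le\frac43\sigma^2$. The two transition laws differ by at most $\frac52|x_t|$ in total variation. Summing over $t$ gives $T^{\rm iid}(\theta)\ge1/(6\sigma)$.

Now use $u\equiv1$. For $|x|\le1/2$, the value $\frac32\sin x$ has the sign of $x$ and modulus at least $1.4|x|$. From $|x|<5\sigma$, ten consecutive disturbances with the sign of $x$ and modulus at least $\sigma/2$ bring $|x|$ to $5\sigma$ or more. With probability at least $1/2$, this level is therefore reached within an absolute number of steps. After that, $|x_t|$ grows by a factor of at least $1.2$ per step until $|x_t|\ge1/2$. At that point the two transition laws have disjoint supports. Thus

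$$T^{\rm act}(\theta)=O(\log(1/\sigma)),\qquad T^{\rm iid}(\theta)\ge 1/(6\sigma).$$

**Example 3 (Polynomial speed-up of high degree).** Use the features $u,\ ux^1,\ (x^1)^d,\dots,(x^n)^d$, with $S_u=1$ and $S_w=0$. For $\tau\in(0,1)$, let

$$x^1_{t+1}=u_t\big((1-\tau)x^1_t+\tau\big),\qquad x^{i+1}_{t+1}=(x^i_t)^d\quad(i<n).$$

The states stay in $\mathbb B^n$. The Jacobians are triangular, and $\|\Phi(s,j)\|\le C$, $\kappa\le C$ and $\Lambda_\infty\le C/\tau$.

The last feature equals $(x^1_{t-n+1})^{d^n}$ for $t\ge n$. Under $u\equiv1$, it is at least $c$ for $t\ge n+1/\tau$. Under i.i.d. inputs, Minkowski's inequality and $\|u_t\|_{L^q}<1$ give $\|x^1_t\|_{L^q}\le C\tau$ for $q=2d^n$. Its second moment is then at most $C\tau^{2d^n}$.

Theorem 1 therefore requires $N\ge2d^n$, so exponential growth in Proposition 1 is unavoidable. For $T=n+\lceil2/\tau\rceil$, matching the active Gram matrix takes at least $cT^{1+2d^n}$ non-active steps.

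**Example 4 (Smooth features).** Let $\phi(x,u)=e^{-1/u^2}$, extended by zero at $u=0$. Take $\theta_*=0$ and $S_u=a$. Then $\Lambda_\infty=\kappa=1$ and $Q>0$ for every $a>0$. However,

$$\frac{Q}{\phi(0,a)^2}=\int_0^1e^{-2(s^{-2}-1)/a^2}ds\longrightarrow0\qquad(a\to0).$$

The constant input $u\equiv a$ has an unbounded advantage, although every instance is persistently excited.

**Example 5 (The role of $\kappa$).** Use the features $(1,x,u^2,u^2x)$, with $S_u=1$, $S_w=0$ and

$$x_{t+1}=u_t^2+(1-\tau)(1-u_t^2)x_t .$$

Here $\Lambda_T\le T$ and $\kappa=1/\tau$. The input $u\equiv0$ gives $\sum_{t<T}(1-x_t)^2=T$. Since $0\le1-x_{t+1}\le(1-u_t^2)(\tau+1-x_t)$, i.i.d. inputs give $\sum_{t<T'}\mathbb E(1-x_t)^2\le C(1+\tau^2T')$. For a fixed $T\ge2C$, matching requires $T'\ge\kappa^2$.

## 5 Concluding Remarks

**Conclusion.** For analytic systems, weak excitation under random inputs does not by itself create an opportunity for input design. Once the features, noise shape and radius are fixed, an unbounded speed-up requires unbounded sensitivity. For contracting systems, the matrix $Q$ determines the attainable accuracy up to constants, and i.i.d. inputs attain it.

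**Limitations.** The constants come from compactness and resolution of singularities. They are not explicit, apart from the exponent in Proposition 1, and they may be large in high dimension. They also depend on the noise shape $\nu$. Without contraction, the factor $\ell$ in Theorems 4 and 5 can depend logarithmically on $Q$, although Theorem 3 has no such factor.

**Future Work.** It would be useful to compute $C$ for specific feature families and to decide whether it can be made independent of the disturbance law. The gap between Example 3 and Proposition 1 also remains open.

# Appendix

**Roadmap.**

- Appendix A proves Theorem 1.
- Appendix B proves Theorem 2, Corollary 1 and Remark 1.
- Appendix C proves Theorems 3–5.
- Appendix D proves Proposition 1.

## A Proof of Theorem 1

Collect an instance and a direction in $p=(\theta,S_u,S_w,v)\in\mathbb R^m$. Let $P$ be the compact set on which the three matrices have norm at most $R$ and $\|v\|=1$. A *letter* is a vector $\xi=(\zeta,\epsilon)\in\mathbb R^{n_u+n}$, and a *word* is a finite sequence of letters. For every $p\in\mathbb R^m$, define

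$$f(x,p,\xi)=\theta[\phi(x,S_u\zeta)-\phi(0,0)]+S_w\epsilon,\qquad g(x,p,\xi)=v^\top\phi(x,S_u\zeta).$$

Set $x_0=0$, $x_{t+1}=f(x_t,p,\xi_t)$ and

$$G_t(p,\xi_{0:t})=g(x_t,p,\xi_t).$$

Each $G_t$ is analytic on the whole Euclidean space. For an instance of (1), it equals $v^\top\phi(z_t)$. Note that $f(0,p,0)=0$ for all $p$.

Lemmas 1 and 2 also cover the *free version*, in which $x_0$ is an additional coordinate of $p$ and $P$ includes the constraint $\|x_0\|\le R$.

We use two published results.

- **Noetherianity [5].** The ring of germs of real-analytic functions along a compact cube is Noetherian.
- **Principalization [7, 2].** Let $g_1,\dots,g_s$ be analytic on $\mathbb R^m$, not all zero, and let $O$ be a bounded open cube. There is a proper surjective analytic map $\psi$ from an $m$-dimensional manifold onto $O$ with the following property. In suitable coordinates centered at any point, $g_i\circ\psi=y^\alpha h_i$ for a common $\alpha$, where the analytic functions $h_i$ have no common zero.

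**Lemma 1 (Common factor).** There are an integer $k$ and finitely many analytic maps $\psi:(-2,2)^m\to\mathbb R^m$, called charts, such that the sets $\psi(\mathbb B^m)$ cover $P$. Each chart has a multi-index $\alpha$ with

$$G_t(\psi(y),\xi_{0:t})=y^\alpha H_t(y,\xi_{0:t})\quad\text{for all }t,\tag{2}$$

where $H_t$ is jointly analytic. For every $y$, some $H_t(y,\cdot)$ with $t<k$ is not identically zero.

*Proof.* Take an open cube $O\supset P$. In the ring of germs along $\overline O$, consider the ideal generated by all functions $G_t(\cdot,\xi_{0:t})$, over all times and words. This ideal is nonzero because $\phi\not\equiv0$. By Noetherianity, finitely many of these functions, $g_1,\dots,g_s$, generate it. Choose $k$ larger than their time indices.

Apply principalization to the $g_i$. The preimage of $P$ is compact. After rescaling, finitely many coordinate cubes $(-2,2)^m$ cover it by their subcubes $\mathbb B^m$.

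For each word, $G_t(\cdot,\xi_{0:t})$ is an analytic combination of the $g_i$ on $O$. Hence the left side of (2) vanishes to order at least $\alpha_j$ on $\{y_j=0\}$, for every $j$ and every word. It is jointly analytic, so its quotient by $y^\alpha$ is jointly analytic. The functions $h_i$ are among the quotients with $t<k$, which proves the last claim. ∎

**Lemma 2 (Upper bound on the quotient).** Let $y\in\mathbb B^m$ and $p=\psi(y)\in P$. Suppose the letters of $\xi_{0:t}$ lie in $\mathbb B^{n_u+n}$, and the resulting trajectory stays in $\{\|x\|\le R\}$ with sensitivity at most $\Lambda$. Then

$$|H_t(y,\xi_{0:t})|\le C\Lambda^{2|\alpha|}.$$

*Proof.* **Step 1: complex perturbation of $p$.** By compactness, there are $r_0\in(0,1]$ and $K\ge1$ with the following properties, uniformly over $\|x\|\le R$, $p\in P$ and $\xi\in\mathbb B^{n_u+n}$. The maps $f,g$ extend holomorphically to all $(x+e,p')$ with $\|e\|,\|p'-p\|\le r_0$. On this set, $|g|\le K$ and

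$$\|f(x+e,p',\xi)-f(x,p,\xi)-\partial_xf(x,p,\xi)e\|\le K(\|e\|^2+\|p'-p\|).$$

Let $r=(r_0/(2K\Lambda))^2$ and take a complex $p'$ with $\|p'-p\|\le r$. The deviation $e_s$ of the perturbed trajectory satisfies $\|e_0\|\le r$ and

$$e_s=\Phi(s,0)e_0+\sum_{j=1}^s\Phi(s,j)\varrho_{j-1},\qquad\|\varrho_j\|\le K(\|e_j\|^2+r),$$

as long as the earlier deviations are at most $r_0$.

Suppose $\|e_j\|\le2K\Lambda r=r_0\sqrt r$ for all $j<s$. Then $\|\varrho_j\|\le2Kr$, and Definition 1 gives $\|e_s\|\le2K\Lambda r$. By induction this bound holds for all $s\le t$. Thus $G_t(\cdot,\xi_{0:t})$ is holomorphic and bounded by $K$ on the complex ball of radius $r$ about $p$.

**Step 2: division by the monomial.** The chart $\psi$ has a holomorphic Lipschitz extension to a neighborhood of $\mathbb B^m$. For small $c$, it maps the polydisc of radius $4cr$ about $y$ into the ball from Step 1. So $F=G_t(\psi(\cdot),\xi_{0:t})$ is holomorphic and bounded by $K$ on this polydisc.

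If the polydisc meets the $j$th coordinate hyperplane, the intersection is a polydisc with a real center. By (2), the derivatives $\partial_j^iF$ with $i<\alpha_j$ vanish on its real points, and hence on all of it. Therefore the quotient of $F$ by the monomial is holomorphic and extends $H_t$.

About each $y_j$, take the circle of radius $3cr$ if $|y_j|\le2cr$, and of radius $cr$ otherwise. Every point on these circles has modulus at least $cr$. Cauchy's formula on their product gives

$$|H_t(y,\xi_{0:t})|\le K(cr)^{-|\alpha|}\le C\Lambda^{2|\alpha|}.\qquad∎$$

**Lemma 3 ($n$ steps suffice).** In the version with $x_0=0$, we have $H_n(y,\cdot)\not\equiv0$ for every chart and every $y$.

*Proof.* Fix $y$. For a word $b$ of length $|b|=t+1$, write $H(b)=H_t(y,b)$. Denote concatenation by juxtaposition. Two properties hold.

1. $H(0b)=H(b)$ for every nonempty word $b$.
2. For any nonempty words $a_1,\dots,a_l$, the map $b\mapsto(H(ba_1),\dots,H(ba_l))$ on words of a fixed length has Jacobian rank at most $n$.

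Indeed, $G$ has the first property because $f(0,p,0)=0$. It has the second because the prefix $b$ acts only through a state in $\mathbb R^n$. Both properties pass to $H$ when $y^\alpha\ne0$. They extend to all $y$ by continuity of $H$ and of its Jacobian minors.

Let $r_j$ be the largest rank in property 2 over all words $b$ of length $j$ and all finite lists of suffixes. Set $r_0=0$. Property 1 gives $r_j\le r_{j+1}$. Since $r_{n+1}\le n$, there is $j\le n$ with $r_j=r_{j+1}=:r$. We claim that, for every nonempty word $a$,

$$H(ba)=0\text{ for all }|b|=j\quad\Longrightarrow\quad H(ba)=0\text{ for all }|b|=j+1.\tag{3}$$

If $r=0$, then $H(ba)$ is constant over $|b|=j+1$, and property 1 proves (3).

Otherwise, choose $b^*$ of length $j$ and suffixes $a_1,\dots,a_r$ that attain rank $r$ at $b^*$. Define $\Psi(b)=(H(ba_i))_{i\le r}$ on words of length $j+1$. By property 1, the restriction of $\Psi$ to words with first letter $0$ is a submersion at $0b^*$. Hence so is $\Psi$.

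Since $r_{j+1}=r$, the differential of $b\mapsto H(ba)$ lies in the span of the differentials of the components of $\Psi$, throughout a neighborhood of $0b^*$. By the submersion theorem, $H(ba)=\chi(\Psi(b))$ near $0b^*$ for some function $\chi$.

The hypothesis of (3) makes this function vanish on words with first letter $0$. The map $\Psi$ sends such words near $0b^*$ onto a neighborhood of $\Psi(0b^*)$, so $\chi$ vanishes on that neighborhood. Thus $H(ba)$ vanishes on an open set of words $b$. Analyticity proves (3).

Now suppose $H$ vanishes on words of length $n+1$. By property 1, it vanishes on shorter words. If it vanishes on words of length $L\ge n+1$, then (3) with $|a|=L-j\ge1$ shows that it vanishes on words of length $L+1$. So $H$ vanishes on all words, contradicting Lemma 1. ∎

*Proof of Theorem 1.* The zero set of a nonzero analytic function is Lebesgue-null, and $\nu^{\otimes(n+1)}$ is semi-continuous. Lemma 3 therefore gives $\mathbb EH_n(y,\xi_{0:n})^2>0$ for every $y$. This expectation is continuous in $y$, so it is at least $c$ on $\mathbb B^m$ in each of the finitely many charts.

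For an instance and a unit vector $v$, write $p=\psi(y)$ with $y\in\mathbb B^m$. By (2), $v^\top Qv\ge c\,y^{2\alpha}$. Lemma 2 now gives

$$(v^\top\phi(z_t))^2\le C\Lambda(z_{0:t})^{4|\alpha|}y^{2\alpha}\le C\Lambda(z_{0:t})^{4|\alpha|}\,v^\top Qv .$$

Take $N\ge4|\alpha|$ for all charts. ∎

## B Proofs of Theorem 2, Corollary 1 and Remark 1

*Proof of Theorem 2.* Use the free version of Lemmas 1 and 2, with its own $k$ and charts. Fix a reachable state $x$ and a unit vector $v$. Write $(x,\theta_*,S_u,S_w,v)=\psi(y)$ with $y\in\mathbb B^m$.

**Step 1: small-ball bound at the scale $|y^\alpha|$.** Let $Z=\max_{j<k}H_j(y,\xi_{0:j})^2$, with i.i.d. letters. Lemma 1, semi-continuity and compactness give constants $c_1,C_1$ such that $\mathbb EZ\ge c_1$ and $Z\le C_1$, uniformly in $y$. Hence $\mathbb P(Z\ge c_1/2)\ge c_1/(2C_1)=:p_\phi$. With at least this probability, the trajectory from $x$ satisfies

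$$\max_{j<k}(v^\top\phi(z_j))^2\ge c_1y^{2\alpha}/2 .$$

**Step 2: comparison of this scale with $Q$.** Starting at $x$, apply $s$ zero letters and then any word $\xi_{0:n}$ with letters in the cube. All states on this trajectory are reachable, so their norms are at most $R$.

The sums $\Sigma_i=\sum_{j\le i}\|\Phi(i,j)\|$ are at most $\kappa$ for $i\le s$. They also satisfy $\Sigma_{i+1}\le1+\|A_i\|\Sigma_i$. The sensitivity is therefore at most $C\kappa$. By Lemma 2,

$$|v^\top\phi(z_{s+n})|\le C\kappa^{2|\alpha|}|y^\alpha| .$$

As $s\to\infty$, Assumption 4 gives $x_s\to0$. The left side then converges to the modulus of the response to $\xi_{0:n}$ from the origin. Squaring and averaging over $\xi_{0:n}$ yields $v^\top Qv\le C\kappa^{4|\alpha|}y^{2\alpha}$.

Combine the two steps and apply the Markov property at the reachable state $x_t$. ∎

*Proof of Corollary 1.* Sum Theorem 1 over $t<T$ for the first bound. For the second, apply Theorem 2 to each of the $\lfloor T'/k\rfloor\ge T'/(2k)$ disjoint blocks of length $k$. ∎

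*Proof of Remark 1.* Suppose $\Lambda_\infty<\infty$. An unforced trajectory from a reachable state is the tail of an admissible trajectory, so its sensitivity is at most $\Lambda_\infty$. Along any admissible trajectory,

$$(s-j+1)\|\Phi(s,j)\|\le\sum_{i=j}^s\|\Phi(s,i)\|\,\|\Phi(i,j)\|\le\Lambda_\infty^2 .$$

Take inputs and disturbances that vanish from time $t$ on, and scale them by $\lambda\in[0,1]$. The trajectory remains admissible, and it is zero at $\lambda=0$. The display gives $\|\partial_\lambda x_s\|\le Ct\Lambda_\infty^2/(s-t+1)$ for $s\ge t$. Thus $x_s\to0$.

For the second claim, let $A=\theta_*\partial_x\phi(0,0)$. Differentiating at the origin gives $\|A^t\|\le M\rho^t$. Along an unforced trajectory, $\|A_t-A\|\le L\rho^t$ with $L=L(\phi,R,M)$. Variation of constants and the discrete Gronwall inequality give

$$\|\Phi(s,j)\|\le M\rho^{s-j}\exp\Big(\frac{ML}{\rho(1-\rho)}\Big).$$

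Summing over $j$ bounds the sensitivity. ∎

## C Proofs of Theorems 3–5

If $Q=0$, then $\operatorname{err}\equiv0$ and Theorem 1 makes all admissible features vanish, so there is nothing to prove. Otherwise, let $\mathcal L$ be the range of $Q$ and set $\bar\phi_t=(Q^+)^{1/2}\phi(z_t)$. By Theorem 1, admissible features lie in $\mathcal L$. Thus $\phi(z_t)=Q^{1/2}\bar\phi_t$, and

$$\|\bar\phi_t\|^2\le b_T^2:=C\min\{\Lambda_T^N,\|Q^+\|\}\qquad(t<T).\tag{4}$$

For a parameter $\theta$, put $\Delta=S_w^{-1}(\theta-\theta_*)Q^{1/2}$. Its rows lie in $\mathcal L$, and $\|\Delta\|=\operatorname{err}(\theta)$.

Let $s^2=c\kappa^{-N}$ be the constant in Theorem 2. Split a non-active trajectory of length $T'$ into $B=\lfloor T'/k\rfloor$ blocks. For a unit vector $e\in\mathcal L$, call a block *$e$-good* if it contains a time with $|e^\top\bar\phi_t|\ge s$. Each block is $e$-good with conditional probability at least $p_\phi$. Comparison with a binomial variable and Chernoff's bound give

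$$\mathbb P(\text{fewer than }p_\phi B/2\text{ blocks are }e\text{-good})\le \exp(-p_\phi B/8).\tag{5}$$

### C.1 Proof of Theorem 3

Given the history and $u_t$, the two laws of $S_w^{-1}x_{t+1}$ differ by the shift $a_t=\Delta\bar\phi_t$. Let $L_T$ be the product of the one-step likelihood ratios of $\theta$ against $\theta_*$. All expectations below are under $\theta_*$, so only admissible histories occur.

We have $\mathbb EL_T\le1$. The square root of the $t$th ratio has conditional mean $1-h(a_t)$. The Hellinger affinity of the trajectory laws is $\mathcal A_T=\mathbb E\sqrt{L_T}$, and

$$1-\mathcal A_T\le\mathrm{TV}\le\sqrt{2(1-\mathcal A_T)} .$$

**Active policies.** By (4) and $\gamma\le2$, we have $h(a_t)\le\eta:=\min\{1,C\Lambda_T^N\|\Delta\|^\gamma\}$. Hence $\mathcal A_T\ge(1-\eta)^T\ge1-T\eta$. Total variation at least $1/2$ requires $T\eta\ge1/8$. This proves the first inequality.

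**The non-active policy.** Let $e\in\mathcal L$ be a top right singular vector of $\Delta$. Then $\|a_t\|\ge\|\Delta\|\,|e^\top\bar\phi_t|$. Outside the event in (5),

$$\sum_{t<T'}h(a_t)\ge cB\min(1,s\|\Delta\|)^\gamma .$$

The process $\sqrt{L_t}\exp(\sum_{j<t}h(a_j))$ is a supermartingale, because $(1-h)\exp(h)\le1$. Use this fact outside the event in (5), and use Cauchy–Schwarz on that event. This gives

$$\mathcal A_{T'}\le\exp\big(-cB\min(1,s\|\Delta\|)^\gamma\big)+\exp(-p_\phi B/16).$$

The right side is at most $1/2$ when $T'\ge C(1+\kappa^N\|\Delta\|^{-\gamma})$. This proves the second inequality, and the third follows from the first two. ∎

### C.2 Proof of Theorem 4

Write $b=b_{T'}$. Let $\mathcal N$ be an $s/(2b)$-net of the unit sphere of $\mathcal L$, with

$$\log|\mathcal N|\le n_\phi\log(1+4b/s)\le C\ell .$$

For $T'\ge C\ell$, (5) and a union bound show that every $e\in\mathcal N$ has at least $p_\phi B/2$ good blocks, with probability at least $1-\delta/2$. Replacing a unit vector by its nearest net point changes its inner product with $\bar\phi_t$ by at most $s/2$. Hence, on $\mathcal L$,

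$$V:=\sum_{t<T'}\bar\phi_t\bar\phi_t^\top\succeq\lambda I,\qquad\lambda=p_\phi Bs^2/8 .$$

By the normal equations, the $i$th row of $\Delta$ for $\theta=\hat\theta_{T'}$ is $(V^{-1}M_i)^\top$, where $M_i=\sum_t\epsilon_t^i\bar\phi_t$. Each $\epsilon_t^i$ is centered, lies in $[-1,1]$, and is independent of $(\mathcal G_t,\zeta_t)$. The self-normalized inequality [1, Theorem 1] gives, with probability at least $1-\delta/2$ and for all $i$,

$$M_i^\top(V+\lambda I)^{-1}M_i\le\log\det(I+V/\lambda)+2\log(2n/\delta).$$

The right side is at most $C\ell$, because $V\preceq T'b^2I$. On both events, $V^{-2}\preceq\frac2\lambda(V+\lambda I)^{-1}$. Therefore $\|\Delta\|^2\le C\ell/\lambda\le C\kappa^N\ell/T'$. ∎

### C.3 Proof of Theorem 5

Use the same net. Fix $e\in\mathcal N$, a row index $i$ and $\tau\in(0,1]$. Call a block *successful* if it is $e$-good and, at its first time $t$ with $|e^\top\bar\phi_t|\ge s$,

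$$\operatorname{sign}(e^\top\bar\phi_t)\,\epsilon^i_t\le-1+\tau .$$

This time and sign are determined before $\epsilon_t$ is drawn. Each block is therefore successful with conditional probability at least $cp_\phi\tau$. Every pair $(e,i)$ has a successful block, except with probability at most $n|\mathcal N|\exp(-cp_\phi\tau B)$. This is at most $\delta$ for $\tau=C\ell/T'$, and the lower bound on $T'$ ensures $\tau\le1$.

Now let $\theta\in\Theta_{T'}$, and let $a^\top\ne0$ be the $i$th row of $\Delta$. Membership in $\Theta_{T'}$ gives $|\epsilon_t^i-a^\top\bar\phi_t|\le1$ for all $t<T'$. Choose $e\in\mathcal N$ nearest to $a/\|a\|$. At a successful time for $(e,i)$, the number $a^\top\bar\phi_t$ has the sign of $e^\top\bar\phi_t$ and modulus at least $s\|a\|/2$. Thus

$$1-\tau+s\|a\|/2\le1 .$$

Every row of $\Delta$ has norm at most $2\tau/s$, which proves the theorem. ∎

## D Proof of Proposition 1

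Let $g_1,\dots,g_s$ be the nonzero coefficients of $G_n$, viewed as a polynomial in the letters. Their degrees in $p$ are at most $1+d+\dots+d^{n+1}<d_*:=2d^{n+1}$. Semi-continuity and the equivalence of norms on polynomials of bounded degree give

$$\max_j|g_j(p)|^2\le C\,v^\top Qv .\tag{6}$$

For polynomial features, the proofs of Lemmas 1 and 3 also apply over $\mathbb C$, using Hilbert's basis theorem and complex principalization. By Lemma 3, the functions $(g_j\circ\psi)/y^\alpha$ have no common zero. Hence, for each $F=G_t(\cdot,\xi_{0:t})$, the ratio $|F|/\max_j|g_j|$ is bounded on bounded subsets of $\mathbb C^m$, wherever it is defined.

We claim that, for $p$ in a fixed bounded set and $0<r\le1$,

$$|F(p)|\le C\,r^{-d_*^{2m+1}}M\max_j|g_j(p)|,\qquad M=\sup_{p'\in\mathbb C^m,\ \|p'-p\|\le r}|F(p')|,\tag{7}$$

with $C$ independent of $F$. By continuity, it suffices to prove (7) for a dense set of $p$.

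**Step 1: a finite cover.** Fix $i$ and consider points with $|g_i(p)|=\max_j|g_j(p)|>0$. Let $Y\subset\mathbb C^{m+s}$ be the closure of the graph of $(g_j/g_i)_j$. These points lift to a bounded subset of $Y$. The function $F/g_i$ is bounded on bounded subsets of $Y\setminus\{g_i=0\}$.

The variety $Y$ is irreducible of dimension $m$. It is parameterized projectively by forms of degree at most $d_*$, so Bézout's theorem bounds its degree by $\mu\le d_*^m$. A generic linear projection $\Pi:Y\to\mathbb C^m$ is a finite branched cover with $\mu$ sheets, and $\|y\|\le C(1+\|\Pi y\|)$ on $Y$ (see [6] for projection and degree).

For a polynomial $q$ on $Y$, the product $\chi_q(z,\lambda)=\prod_{\Pi y=z}(\lambda-q(y))$, counted with multiplicity, is a polynomial in $(z,\lambda)$. In particular, $\beta(z)=\prod_{\Pi y=z}g_i(y)$ is a nonzero polynomial of degree at most $\mu d_*$. On bounded subsets of $Y$, we have $|\beta(\Pi y)|\le C|g_i(y)|$.

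Let $Z$ be the union of the branch locus and $\{\beta=0\}$. We may assume that the lift $y_0$ of $p$ satisfies $z_0=\Pi y_0\notin Z$.

**Step 2: a small component.** Let $\mathcal B$ be the ball of radius $\rho=cr^\mu$ about $z_0$. Let $Y'$ be the connected component of $\Pi^{-1}(\mathcal B)$ that contains $y_0$.

For a coordinate function $q$ and $y\in Y'$, the identity $\chi_q(\Pi y,q(y))=0$ gives $|\chi_q(z_0,q(y))|\le C\rho$. Thus $q(y)$ lies within $(C\rho)^{1/\mu}$ of one of the $\mu$ roots of $\chi_q(z_0,\cdot)$. Since $Y'$ is connected, its diameter is at most $C\rho^{1/\mu}$, which is less than $r$ for small $c$. Therefore $|F|\le M$ on $Y'$.

**Step 3: the sub-mean inequality.** On $\mathcal B\setminus Z$, define

$$U(z)=\max\{\log|F/g_i|(y):y\in Y',\ \Pi y=z\}.$$

Locally, $U$ is a maximum of finitely many logarithms of moduli of holomorphic functions. It is bounded above, so it extends plurisubharmonically across $Z$. It also satisfies $U\le\log(CM)-\log|\beta|$.

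The average of $\log|\beta|$ over $\mathcal B$ is at least $(\deg\beta)\log\rho-C$. To see this, rescale $\mathcal B$ to the unit ball. The top-degree coefficients are multiplied by $\rho^{\deg\beta}$. For polynomials of bounded degree, the average of the log-modulus over the unit ball differs from the logarithm of the coefficient norm by a bounded amount.

The sub-mean inequality now gives

$$|F(p)/g_i(p)|\le e^{U(z_0)}\le CM\rho^{-\mu d_*}\le CMr^{-\mu^2d_*},$$

which proves (7).

Finally, Step 1 of Lemma 2 allows $r=c\Lambda(z_{0:t})^{-2}$ and $M\le K$. Squaring (7) and using (6) gives Theorem 1 with $N=4d_*^{2m+1}$. ∎
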